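# The Cost of Choosing the Window by Probability Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacQueen estimates the relative density of two points of a metric space by a ratio of kernel sums. He chooses the window by *probability concordance*, which maximizes a correlation jointly over the window and a critical distance. This paper determines what the rule selects.

With the normal kernel, the unrestricted search is degenerate in every metric space. For any sample of three or more distinct points with a unique closest pair, the correlation can be driven to 1 by letting the window vanish.

We then restrict the search to a wide range of shrinking windows and critical distances. We take independent observations from a positive $C^2$ density on the $k$-dimensional torus, subject to a generic linear independence condition, and a smooth kernel with exponentially bounded tails. The selected window is asymptotic to an explicit multiple of $n^{-(k+6)/(k^2+6k+4)}$. The estimate is asymptotically normal, with error of exact order

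$$n^{-2/(k^2+6k+4)}.$$

So the exponent decays like the inverse square of the dimension, even for analytic densities. Under the same assumptions, setting the critical distance equal to the window restores the classical order $n^{-2/(k+4)}$.

**1. Introduction.** Let $P$ be a probability on a metric space $(M,d)$, and let $S(x,r)$ be the closed ball of radius $r$ about $x$. MacQueen [5] calls

$$R(x,y)=\lim_{r\to0}P(S(x,r))/P(S(y,r))$$

the relative density. Given a sample $X_1,\dots,X_n$ and a kernel $K$, he estimates it by

$$R_{n,b}(x,y)=\frac{p(n,b,x)}{p(n,b,y)},\qquad p(n,b,x)=\frac1n\sum_{i=1}^n bK(bd(x,X_i)).$$

His Theorem 1 first fixes $b$ and then takes $n$ large, so it does not say which $b$ to use with a given sample. For that purpose he introduces probability concordance in his Section 6.1, and he uses it in both of his experiments. The rule needs only the distances between observations, which makes it a natural choice when there is no reference measure. The question here is how accurate the complete procedure can be.

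The closest earlier results concern cross-validation. The least squares rule of Rudemo (1982) and Bowman (1984) is asymptotically optimal for integrated squared error, by theorems of Hall (1983) and Stone (1984). However, it requires integration against Lebesgue measure. The likelihood rule degenerates unless each observation is left out of its own estimate (Duin, 1976), and even then long tails can make it inconsistent (Schuster and Gregory, 1981). We know of no earlier analysis of concordance beyond the simulations in [5].

In the setting described in the abstract, concordance is consistent but loses a power of $n$. This is a lower bound for the rule at each fixed density satisfying our assumptions, and not merely in the worst case. In three dimensions the error is of order $n^{-2/31}$, whereas the same estimate with a better window attains $n^{-2/7}$.

The plan of the proof, which is to approximate a random criterion uniformly by a deterministic one, follows Hall and Stone. Poissonization of quadratic statistics of density estimates goes back at least to Rosenblatt (1975). The geometric identity in Lemma 1 is the classical formula for the derivative of the covariogram (Matheron, 1975).

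**2. The method.** Write $h=1/b$ for the window and $c$ for the critical distance, which is called $CD$ in [5]. Put

$$S_i=\{j:d(X_i,X_j)\le c\},\qquad N_i=\#S_i,\qquad r_i=\frac1{N_i}\sum_{j\in S_i}p(n,1/h,X_j).$$

Let $\rho_n(c,h)$ be the sample correlation of the $n$ pairs $(N_i,r_i)$. The rule maximizes $\rho_n$ over a set of pairs $(c,h)$ and uses the resulting $h$.

MacQueen searches a fixed finite grid. To make the bias vanish, the search must admit smaller windows as $n$ grows. The first result shows that it cannot simply admit everything.

**Theorem 1.** *Let $K$ be positive and non-increasing, with $K(\lambda z)/K(z)\to0$ as $z\to\infty$ for every $\lambda>1$. Let $X_1,\dots,X_n$, $n\ge3$, be distinct points of a metric space with a unique closest pair, at distance $\delta$. Then*

$$\rho_n(\delta,h)\to1\quad\text{as }h\to0.$$

*In the same limit $R_{n,1/h}(x,y)$ tends to $0$ or $\infty$ whenever $x$ and $y$ are at different distances from the sample.*

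The normal kernel used in [5] satisfies the hypothesis. For such a sample, any choice with correlation less than 1 is beaten by choices that give a degenerate estimate. The proofs of this and the following theorems are in the Appendix.

**3. The selected window.** From now on $M$ is the torus $\mathbb R^k/\mathbb Z^k$, $k\ge1$. The distance comes from a norm $\|\cdot\|$, which is either the sup norm, as in the time series experiment of [5], or the Euclidean norm $|\cdot|$. We make three assumptions.

**(A1)** The $X_i$ are independent, with a common strictly positive $C^2$ density $f$.

**(A2)** The functions $1,\ f,\ \Delta f,\ |\nabla f|^2/f$ are linearly independent.

**(A3)** The kernel $K$ is non-negative, non-increasing, $C^1$ and not identically zero, and $K(z)+|K'(z)|\le Ce^{-z}$ for some $C$.

By (A1), $R(x,y)=f(x)/f(y)$. Section 5 shows that (A2) holds on an open dense set of positive $C^2$ densities.

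Fix $0<\varepsilon<1/(k+4)$, as small as desired. The search is over

$$W_n=\{(c,h):\ n^{-1/k}\log n\le c\le n^{-\varepsilon},\quad n^{-1/k}\le h\le n^{-\varepsilon}\}.$$

The lower limit on $c$ excludes the degeneracy of Theorem 1. At the lower limit on $h$, a window contains only a bounded expected number of observations.

Some notation is needed to describe the correlation. Let $u$ be the uniform density on the unit ball of $(\mathbb R^k,\|\cdot\|)$, let $v$ be the volume of that ball, and put $\gamma=u*u$. Let $q$ be the probability density on $\mathbb R^k$ proportional to $K(\|z\|)$, and put $\tau=\int q^2$. Write $u_c(z)=c^{-k}u(z/c)$ and $q_h(z)=h^{-k}q(z/h)$. Let $\sigma_u^2$ and $\sigma_q^2$ be the variances of one coordinate under $u$ and $q$. Define

$$A=\sigma_u^2|\nabla f|^2/f,\qquad B=\tfrac12\sigma_q^2\Delta f,$$

$$\Psi(t)=\int(u*q_t-u)^2,\qquad \Phi(t)=\int(\gamma(0)+\gamma(tz))\,q(z)^2\,dz.$$

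Let $[g]$ be the distance in $L^2(P)$ from $g$ to the span of $1$ and $f$, and put

$$L_n(c,h)=[c^2A+h^2B]^2+\frac{\Psi(h/c)\int f^2}{nc^k}+\frac{\Phi(h/c)}{n^2c^kh^k}.\tag{1}$$

**Theorem 2.** *Assume (A1)–(A3). With probability tending to 1, $\rho_n$ is defined and positive throughout $W_n$. Moreover,*

$$\sup_{(c,h)\in W_n}\left|\frac{(1-\rho_n(c,h)^2)\operatorname{Var}f(X_1)}{L_n(c,h)}-1\right|\to0$$

*in probability.*

Lemma 1 shows that $\psi=\lim_{t\to0}\Psi(t)/t$ is finite and positive, and evaluates it. Put

$$D=k^2+6k+4,\qquad a_1=[A]^2,\qquad a_2=\psi\int f^2,\qquad a_3=2\tau/v,$$

and define positive constants $h_0$ and $c_0$ by

$$h_0^D=\left(\frac{ka_3}{a_2}\right)^{k+4}\frac{k(k+2)a_3}{4a_1},\qquad c_0=\frac{a_2h_0^{k+1}}{ka_3}.\tag{2}$$

The main result is the following.

**Theorem 3.** *Assume (A1)–(A3), and let $(\hat c,\hat h)$ maximize $\rho_n$ over $W_n$. Then*

$$n^{(k+2)/D}\,\hat c\to c_0,\qquad n^{(k+6)/D}\,\hat h\to h_0$$

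*in probability. For fixed $x\ne y$,*

$$n^{2/D}\big(R_{n,1/\hat h}(x,y)-R(x,y)\big)$$

*converges in distribution to a normal law with mean zero and variance*

$$\frac{\tau R(x,y)^2}{h_0^k}\left(\frac1{f(x)}+\frac1{f(y)}\right).$$

A maximizer exists whenever $\rho_n$ is defined throughout $W_n$, because $\rho_n$ is continuous in $h$ and only finitely many systems of sets $S_i$ occur. The conclusion also holds for a search over finite grids in $W_n$, provided they contain pairs asymptotic in each coordinate to $(c_0n^{-(k+2)/D},\,h_0n^{-(k+6)/D})$.

**4. Interpretation and a repair.** After rescaling, $N_i$ and $r_i$ both estimate $f(X_i)$, and (1) measures how far they disagree. The first term is the difference of their biases. The third is the fluctuation in the number of close pairs in $S_i$.

The second term is responsible for the loss. Each of the two estimates has a first order sampling error with variance of order $1/(nc^k)$ when $h$ is small compared with $c$. But the two errors are then nearly the same, and they cancel. What remains comes from observations within about $h$ of the boundary of $S(X_i,c)$, which make up a fraction of order $h/c$. The rule is therefore rewarded for making the window small, since the two estimates then share their noise. It shrinks the window until the third term intervenes, at which point $nh^k$ is only of order $n^{4/D}$.

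This suggests holding the ratio $h/c$ fixed. The resulting rule still uses only distances.

**Theorem 4.** *Assume (A1)–(A3), and let $\tilde h$ maximize $\rho_n(h,h)$ subject to $(h,h)\in W_n$. Then*

$$n^{1/(k+4)}\,\tilde h\to\left(\frac{k\Psi(1)\int f^2}{4[A+B]^2}\right)^{1/(k+4)}$$

*in probability. For fixed $x,y$,*

$$R_{n,1/\tilde h}(x,y)-R(x,y)=O_P(n^{-2/(k+4)}).$$

This is the minimax order for the value at a point of a density with two bounded derivatives (Stone, 1980). Thus the search in one variable gives a lower correlation than the search in two, but a better estimate.

**5. An illustration.** Let $f$ be the von Mises density, proportional to $\exp(\sum_i\cos2\pi x_i)$. On the diagonal of the torus put $s=\cos2\pi x_1$. Up to non-zero constants, the four functions in (A2) become

$$1,\qquad e^{ks},\qquad(1-s-s^2)e^{ks},\qquad(1-s^2)e^{ks},$$

and these are linearly independent. So the theorems apply to this analytic density.

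The example also shows that (A2) is generic. The Gram determinant of the four functions is continuous in the $C^2$ topology. It is real analytic along the segment joining any positive $C^2$ density to the von Mises density, so it has only finitely many zeros on that segment.

Table 1 gives the exponent $\alpha$ in the order $n^{-\alpha}$ of the error.

Table 1

| Dimension $k$ | Search over $c$ and $h$ | Search with $c=h$ |
|---|---|---|
| 1 | 2/11 | 2/5 |
| 2 | 1/10 | 1/3 |
| 3 | 2/31 | 2/7 |
| 10 | 1/82 | 1/7 |

For $k=3$, halving the asymptotic error takes about 46,000 times as many observations with the first rule, and about 11 times as many with the second.

These are large sample statements, and they do not assess the small experiments in [5]. Independent sequences are stationary and ergodic, so Theorem 3 limits any rate that could be proved for the rule under stationarity and ergodicity alone. We do not claim Theorem 4 for dependent observations or for other metric spaces.

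## APPENDIX.

**Proof of Theorem 1.** For $c=\delta$, the vector $(N_i-1)_i$ is the indicator of the closest pair. It is not constant, since $n\ge3$.

Apply the same increasing affine map to all the numbers $p(n,1/h,X_j)$, so that they become

$$\sum_{i\ne j}K(d(X_i,X_j)/h)\big/K(\delta/h).$$

This does not change the correlation. As $h\to0$ these numbers tend to 1 on the closest pair and to 0 elsewhere, and so do their averages over the $S_i$. Hence $\rho_n(\delta,h)\to1$.

Let $d_x$ and $d_y$ be the distances of $x$ and $y$ from the sample. If $d_x<d_y$, then

$$R_{n,1/h}(x,y)\ge \frac{K(d_x/h)}{nK(d_y/h)}\to\infty.$$

The other case follows by interchanging $x$ and $y$. ∎

**Proof of Theorem 2.** Write

$$m=nc^k,\qquad l=nh^k,\qquad t=h/c,\qquad L=L_n(c,h).$$

On $W_n$ we have $l\ge1$, and $m\to\infty$ uniformly. All symbols $O$, $o$ and $\asymp$ are uniform over $W_n$ and over $x\in M$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$. Here $p$ is an arbitrary fixed even integer, on which constants may depend.

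**Lemma 1.** *The functions $\Psi(t)/\min(t,1)$ and $\Phi(t)$ extend to positive continuous functions on $[0,\infty]$, and $\Phi(0)=2\tau/v$. Furthermore,*

$$L\asymp(c+h)^4+\frac{\min(t,1)}m+\frac1{ml},\tag{3}$$

$$m^{-3/2}=O(L),\qquad \frac1m+\frac{c+h}{\sqrt m}=o(\sqrt L).\tag{4}$$

*Proof.* The function $\gamma$ is continuous and has compact support, and $0\le\gamma\le\gamma(0)=1/v$. This gives the statements about $\Phi$.

The function $\Psi$ is continuous for $t>0$. It is positive there, because $u*q_t$ is continuous and $u$ is not almost everywhere equal to a continuous function. As $t\to\infty$, $u*q_t\to0$ in $L^2$, so $\Psi(t)\to1/v$.

Let $Z,Z'$ be independent with density $q$. Expanding the square gives

$$\Psi(t)=2E\{\gamma(0)-\gamma(tZ)\}-E\{\gamma(0)-\gamma(t(Z-Z'))\}.$$

Cut the unit ball into chords parallel to $z$. Then $v^2(\gamma(0)-\gamma(z))$ is the integral over $z^\perp$ of the minimum of $|z|$ and the chord length. Hence, as $t\downarrow0$,

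$$v^2(\gamma(0)-\gamma(tz))/t\ \uparrow\ \omega(z),$$

where $\omega(z)$ is $|z|$ times the volume of the projection of the ball on $z^\perp$. For the sup norm $\omega(z)=2^{k-1}\sum_i|z_i|$, and for the Euclidean norm $\omega(z)$ is a multiple of $|z|$. In both cases $\omega$ is a norm. By monotone convergence,

$$\psi=v^{-2}E\{\omega(Z)+\omega(Z')-\omega(Z-Z')\}.$$

The integrand is non-negative, and it is positive when $Z'$ is close to $Z\ne0$. So $\psi>0$.

By (A2), $[c^2A+h^2B]\asymp c^2+h^2$, and (3) follows.

If $t\ge m^{-1/(k+1)}$, the second term of (3) is at least $m^{-1-1/(k+1)}\ge m^{-3/2}$. Otherwise the same bound holds for the third term, which equals $m^{-2}t^{-k}$. Taking a geometric mean with the first term shows also that $(c+h)^2m^{-3/4}=O(L)$. These two bounds give (4). ∎

We make two temporary changes, which will be undone at the end of the proof.

First, truncate $q$ to $\|z\|\le\log^2n$ and renormalize it. This changes $q$ uniformly, and also $\sigma_q^2$, $\Psi$ and $\Phi$, by less than any power of $1/n$. By (4), these changes are negligible in (1).

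Second, replace the sample by a Poisson process $\Pi$ with intensity measure $nP$. For $x\notin\Pi$, put $\Pi^x=\Pi\cup\{x\}$ and

$$F=\frac1n\sum_{y\in\Pi^x}u_c(y-x),\qquad H=\frac1{n^2}\sum_{\substack{y,z\in\Pi^x\\y\ne z}}u_c(y-x)q_h(z-y),\qquad G=H/F.$$

These depend only on the points within distance $s=c+h\log^2n$ of $x$. Suppose that $x=X_i$, that $\Pi$ is the rest of the sample, and that $q$ is not truncated. Then $F$ and $G$ are increasing affine functions of $N_i$ and $r_i$ respectively, with coefficients not depending on $i$. So $\rho_n$ is the sample correlation of $F$ and $G$.

We use three standard facts (Last and Penrose, 2017, Chapters 4 and 12).

(a) The Mecke formula states that

$$E\sum_{x\in\Pi}\varphi(x,\Pi\setminus\{x\})=n\int E\varphi(x,\Pi)\,dP(x).$$

(b) For bounded $w$, put $w_1(y)=\int(w(y,z)+w(z,y))\,dP(z)$. Then

$$n^{-2}\sum_{y\ne z\in\Pi}w(y,z)=\iint w\,dP\,dP+n^{-1}I_1(w_1)+n^{-2}I_2(w).$$

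The Wiener–Itô integrals $I_1$ and $I_2$ are linear, centered and mutually orthogonal, and

$$EI_1(g)^2=n\int g^2dP,\qquad EI_2(w)^2=n^2\iint\{w(y,z)^2+w(y,z)w(z,y)\}\,dP\,dP.$$

(c) The $p$th moment of $I_1(g)$ or $I_2(w)$ is a sum over partitions of the variables in a product of $p$ copies of the integrand. The partitions allowed have no singleton block, and no block containing two variables from the same copy. Each term is obtained by identifying the variables in each block and integrating each resulting variable against $nP$. In particular,

$$\|I_1(g)\|_p\le C_p\big(\|I_1(g)\|_2+\sup|g|\big).\tag{5}$$

**Lemma 2.** *Put $\beta=c^2A+h^2B$. Then $\|F-f(x)\|_p=o(1)$, and*

$$G-F=\beta(x)+\xi+\eta,$$

*where $E\xi=0$, $\|\xi\|_p=O(\sqrt L)$, $\|\eta\|_p=o(\sqrt L)$, and*

$$E\xi^2=\frac{f(x)\Psi(t)}m+\frac{\Phi(t)}{ml}+o(L).$$

*Proof.* We have $vmF=1+N$, where $N$ is Poisson with mean $\lambda=vm(f(x)+o(1))$. This gives the first assertion. Since $E\{(N+1)\cdots(N+p)\}^{-1}\le\lambda^{-p}$, we also have $\|1/F\|_p=O(1)$. Hölder's inequality then gives

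$$\|1/F-1/f(x)\|_p=o(1).\tag{6}$$

Now $G-F=(H-F^2)/F$. In the double sum for $F^2$, the diagonal terms and the terms involving $x$ total at most $3F/(vm)$. The terms of $H$ involving $x$ total at most

$$\frac2{vm}\cdot\frac1n\sum_{z\in\Pi}q_h(z-x).$$

Both bounds have $L^p$ norm $O(1/m)$, by (5) and $l\ge1$. So by (4), $H-F^2$ differs by $o(\sqrt L)$ in $L^p$ from

$$U=n^{-2}\sum_{y\ne z\in\Pi}w(y,z),\qquad w=w'-w'',$$

where

$$w'(y,z)=u_c(y-x)q_h(z-y),\qquad w''(y,z)=u_c(y-x)u_c(z-x).$$

Write $U=U_0+U_1+U_2$ as in (b). We treat the three terms in turn.

Let $V$ have density $u$. Both $u$ and $q$ are invariant under reflections and permutations of the coordinates, so Taylor's formula gives

$$\begin{aligned}U_0&=\operatorname{Var}f(x+cV)+E\{f(x+cV)\,(q_h*f-f)(x+cV)\}\\&=f(x)\beta(x)+o(c^2+h^2).\end{aligned}\tag{7}$$

For the linear term, the Lipschitz continuity of $f$ gives

$$\int w(y,z)\,dP(z)=O(c+h)\,u_c(y-x),$$

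$$\int w(z,y)\,dP(z)=f(x)(u_c*q_h-u_c)(y-x)+O(c)\,(u_c*q_h+u_c)(y-x).$$

The two remainders contribute $O((c+h)/\sqrt m)=o(\sqrt L)$ to $\|U_1\|_2$. Also $\int(u_c*q_h-u_c)^2=c^{-k}\Psi(t)$, and $f=f(x)(1+o(1))$ on $S(x,s)$. Finally $\sup|w_1|=O(c^{-k})$. Therefore, by (b), (4) and (5),

$$EU_1^2=f(x)^3\Psi(t)/m+o(L),\qquad\|U_1\|_p=O(\sqrt L).\tag{8}$$

For the quadratic term, regard a partition in (c) as a multigraph. Its vertices are the blocks and its $p$ edges are the copies of the integrand. It has no loops and every degree is at least two. So a connected component with $e$ edges and $j$ vertices has $2\le j\le e$. The integral factors over the components, and we attach a factor $n^{-2}$ to each edge.

For $w''$, a component contributes $O(m^{j-2e})=O(m^{-e})$. Hence $\|n^{-2}I_2(w'')\|_p=O(1/m)$.

For $w'$, choose a spanning tree of the component, rooted at a vertex that carries a factor $u_c$. Keep that factor and the $j-1$ factors $q_h$ on the tree; their product has Lebesgue integral 1. Bound all other factors by their suprema. The component then contributes

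$$O\big(n^{j-2e}c^{-k(e-1)}h^{-k(e-j+1)}\big)=O\big(m^{1-e}l^{\,j-e-1}\big)=O(m^{1-e}l^{-1}).$$

The quantity $m^{1-e}l^{-1}$ is at most $(ml)^{-e/2}$ if $l\le m$, and at most $m^{-e}$ otherwise. In both cases it is $O(L^{e/2})$.

For the variance, a change of variables gives

$$\iint\{w'(y,z)^2+w'(y,z)w'(z,y)\}\,dy\,dz=c^{-k}h^{-k}\Phi(t).$$

Together these calculations show that

$$EU_2^2=f(x)^2\Phi(t)/(ml)+o(L),\qquad\|U_2\|_p=O(\sqrt L).\tag{9}$$

Take $\xi=(U_1+U_2)/f(x)$. The lemma follows from (6)–(9), orthogonality and Hölder's inequality. ∎

For a function $\varphi(x,\Pi)$, write

$$\langle\varphi\rangle=n^{-1}\sum_{x\in\Pi}\varphi(x,\Pi\setminus\{x\}).$$

**Lemma 3.** *Suppose that $\varphi(x,\Pi)$ depends only on $x$ and $\Pi\cap S(x,s)$, where $n^{-1/k}\le s\le1$. Then*

$$\Big\|\langle\varphi\rangle-\int E\varphi(x,\Pi)\,dP(x)\Big\|_p\le C_p\,s^{k/2}\sup_x\|\varphi(x,\Pi)\|_{2p}.$$

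*Proof.* Call the supremum $T$. Divide the torus into $O(s^{-k})$ equal cubes with side between $s$ and $2s$. Let $Y_Q$ be the part of $\langle\varphi\rangle$ coming from points $x$ in the cube $Q$. By Hölder's inequality and (a),

$$E|Y_Q|^p\le n^{1-p}\int_QE\{(1+\#(\Pi\cap Q))^{p-1}|\varphi(x,\Pi)|^p\}\,dP(x)\le C_p(s^kT)^p.$$

The last step uses the Cauchy–Schwarz inequality and $ns^k\ge1$.

Each $Y_Q$ depends only on the points in $Q$ and the adjacent cubes. So the cubes can be split into a bounded number of classes, within each of which the $Y_Q$ are independent. By the Marcinkiewicz–Zygmund inequality, the centered sum over each class has $L^p$ norm $O(s^{-k/2}s^kT)$. The mean of $\langle\varphi\rangle$ is given by (a). ∎

We can now finish the proof. Take a product grid in $W_n$ that includes the end points, has spacing at most $n^{-10}$, and has $O(n^{20})$ points. Put $Y=G-F$. At each grid point apply Lemma 3 to

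$$F,\qquad F^2,\qquad Y/\sqrt L,\qquad YF/\sqrt L,\qquad Y^2/L.$$

By Lemma 2 these functions have bounded moments of every order. For large $n$ we have $s^{k/2}\le n^{-\varepsilon/4}$. So each average is within $n^{-\varepsilon/8}$ of its mean, except with probability $O(n^{-p\varepsilon/8})$. For $p$ large, this holds simultaneously on the whole grid except with probability $O(1/n)$.

The event $\#\Pi=n$ has probability of order $n^{-1/2}$, and conditionally on it $\Pi$ is distributed as the sample. Therefore the following relations hold for the sample, uniformly on the grid, with probability tending to 1:

$$\langle F\rangle=\int f\,dP+o(1),\qquad\langle F^2\rangle=\int f^2dP+o(1),$$

$$\langle Y\rangle=\int\beta\,dP+o(\sqrt L),\qquad\langle YF\rangle=\int\beta f\,dP+o(\sqrt L),$$

$$\langle Y^2\rangle=\int\beta^2dP+\frac{\Psi(t)\int f^2}m+\frac{\Phi(t)}{ml}+o(L).$$

In a least squares regression on $1$ and $F$, the variables $G$ and $Y$ have the same residuals. The mean square of these residuals is

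$$\langle Y^2\rangle-\langle Y\rangle^2-\frac{(\langle YF\rangle-\langle Y\rangle\langle F\rangle)^2}{\langle F^2\rangle-\langle F\rangle^2}=L+o(L).\tag{10}$$

Since $L\to0$, the sample variances of $F$ and $G$ and their sample covariance all tend to $\operatorname{Var}f(X_1)$. This is positive by (A2). So $\rho_n>0$, and $1-\rho_n^2$ is (10) divided by the sample variance of $G$. This proves the theorem on the grid for the truncated kernel.

The root mean square residual is a seminorm in $G$, and $1/n=O(\sqrt L)$ by (4). Hence the conclusion is unaffected by a uniform change of $o(1/n)$ in the values of $G$. At the sample point $X_i$, the value of $G$ is the average over $j\in S_i$ of

$$n^{-1}\sum_{j'\ne j}q_h(X_{j'}-X_j).$$

Removing the truncation is therefore such a change. By (A3), the derivative of the untruncated $q_h$ in $h$ is $O(h^{-k-1})=O(n^2)$. So moving $h$ by $n^{-10}$ is also such a change.

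It remains to vary $c$. The distance from a fixed point to $X_i$ has a uniformly bounded density. So except with probability $O(n^4n^{-10})$, the distances of any two different pairs of observations differ by more than $n^{-10}$. In that case every $c$ gives the same sets $S_i$ as one of the two adjacent grid values, and hence the same correlation. By Lemma 1, $L$ changes by a factor $1+o(1)$ within a cell of the grid. This completes the proof of Theorem 2. ∎

**Proof of Theorem 3.** By Theorem 2,

$$L_n(\hat c,\hat h)\le(1+o_P(1))\inf_{W_n}L_n.$$

Put $c=an^{-(k+2)/D}$ and $h=zn^{-(k+6)/D}$. Then

$$m=a^kn^{(4k+4)/D},\qquad l=z^kn^{4/D},\qquad t=(z/a)\,n^{-4/D}.$$

Every compact set of positive pairs $(a,z)$ eventually corresponds to points of $W_n$. By (1) and Lemma 1, $n^{4(k+2)/D}L_n$ converges uniformly on such a set to

$$\Lambda(a,z)=a_1a^4+a_2za^{-k-1}+a_3(az)^{-k}.$$

By (3), throughout $W_n$ the quantity $n^{4(k+2)/D}L_n$ is at least a constant multiple of

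$$a^4+a^{-k}\min(z/a,\,n^{4/D})+(az)^{-k}.$$

Suppose this expression is bounded. Its first term bounds $a$ above. For large $n$ its second term then bounds $z$ above, and its third bounds both $a$ and $z$ away from zero. So with probability tending to 1, the selected pair $(a,z)$ lies in a fixed compact set.

The function $\Lambda$ is strictly convex in $(\log a,\log z)$. Its stationarity equations are

$$a_2z^{k+1}=ka_3a,\qquad 4a_1a^{k+4}z^k=k(k+2)a_3,$$

and their solution is the pair $(c_0,h_0)$ in (2). This is the unique minimizer, and the limits of $\hat c$ and $\hat h$ follow.

For the estimate, let $\hat f_h(x)=n^{-1}\sum_iq_h(X_i-x)$, with differences represented in $[-\frac12,\frac12)^k$. Then

$$R_{n,1/h}(x,y)=\hat f_h(x)/\hat f_h(y),\qquad E\hat f_h=f+O(h^2).$$

Let $h_n$ be any deterministic sequence with $h_n\to0$ and $nh_n^k\to\infty$. For $\frac12\le\theta\le2$, put

$$Z_n(\theta,x)=\sqrt{nh_n^k}\,\big(\hat f_{\theta h_n}(x)-E\hat f_{\theta h_n}(x)\big).$$

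By Lindeberg's theorem, $Z_n(1,x)$ and $Z_n(1,y)$ converge jointly to independent centered normal variables with variances $\tau f(x)$ and $\tau f(y)$.

By (A3),

$$|\partial_\theta\, q_{\theta h}(z)|\le Ch^{-k}(1+\|z\|/h)\,e^{-\|z\|/(2h)}.$$

So $E(\partial_\theta Z_n(\theta,x))^2$ is bounded. Integrating in $\theta$ gives, for $\delta\le\frac12$,

$$E\sup_{|\theta-1|\le\delta}|Z_n(\theta,x)-Z_n(1,x)|\le C\delta.\tag{11}$$

The same normal limit therefore holds at any random $\theta$ that tends to 1 in probability.

Take $h_n=h_0n^{-(k+6)/D}$ and $\theta=\hat h/h_n$. Then $nh_n^k=h_0^kn^{4/D}$ and $\sqrt{nh_n^k}\,h_n^2\to0$, so the bias is negligible. The delta method applied to the ratio gives the stated limit. ∎

**Proof of Theorem 4.** On the diagonal $c=h$ of $W_n$ we have $l=m\to\infty$. So, uniformly there,

$$L_n(h,h)=(1+o(1))\left([A+B]^2h^4+\frac{\Psi(1)\int f^2}{nh^k}\right).$$

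Both coefficients are positive, by (A2) and Lemma 1. The expression in parentheses is minimized at the number $h_n$ given by

$$h_n^{k+4}=\frac{k\Psi(1)\int f^2}{4[A+B]^2\,n},$$

and $(h_n,h_n)\in W_n$ for large $n$. The ratio of the expression at $\theta h_n$ to its minimum is $(k\theta^4+4\theta^{-k})/(k+4)$, which approaches 1 only as $\theta\to1$. So Theorem 2 gives $\tilde h/h_n\to1$ in probability.

By (11), the errors of $\hat f_{\tilde h}(x)$ and $\hat f_{\tilde h}(y)$ are

$$O_P\big(h_n^2+(nh_n^k)^{-1/2}\big)=O_P(n^{-2/(k+4)}).$$

Since $f(y)>0$, the same bound holds for the error of their ratio. ∎
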